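# Markov Decision Processes with Multiple Long-run Average Objectives Have No Small Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision process (MDP) with one long-run average objective can be solved by a linear program or by Bellman equations. With $k$ objectives the linear program stays polynomial. The standard reductions to a single objective, such as grids of weights and products with budget counters, are exponential in $k$. We prove unconditionally that this blow-up is unavoidable for monotone reductions, even when the target is a turn-based stochastic game with arbitrary cycles and probabilities. For every $\eta>0$, approximating the best simultaneously realizable value within $\varepsilon$ requires size $2^{\min(k,\varepsilon^{-2})^{1-\eta}}$, and approximating the best simultaneous bound on $k$ costs within a factor $\alpha$ requires size $2^{k^{1-\eta}/\alpha}$. The weighted factor method nearly attains both exponents. We also exhibit small multi-objective linear programs whose Pareto curves can be approximated only by exponentially large MDPs. These results follow from a lower bound for arbitrary systems of monotone real equations with a unique solution.

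## 1 Introduction

Markov decision processes (MDPs) model systems in which a controller's choices interact with chance [8, 19]. For a single reward function the theory offers two descriptions of the optimum. One is a linear program over the frequencies of actions. The other is a system of Bellman equations, on which value iteration and strategy improvement rest. Both are about as large as the MDP.

A designer usually has several criteria in mind, and wants to know which combinations of values are *realizable*. The maximal combinations form the *Pareto curve*. Chatterjee [7] studied these questions for $k$ long-run average objectives by reducing them to multi-objective linear programming. For irreducible MDPs this decides realizability in time polynomial in the MDP and in $k$. With [17] it also approximates the Pareto curve. Brázdil et al. [4] extended these results to all MDPs. They also refuted the claim of [7] that memoryless strategies suffice in general; we do not use that claim.

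So the linear program survives the passage to several objectives. Do the Bellman equations survive as well? They do at a price. The *weighted factor method* discussed in [7] solves one single-objective MDP for each weight vector in a grid. Alternatively, one can store a budget for each objective in the state. Both constructions are exponential in $k$. One might hope to do better with auxiliary random states, with an adversary who challenges one objective at a time, or with loops that run for a very long time. We show that none of these devices gives a substantial improvement.

**Our results.** A *reduction* replaces a $k$-objective MDP by a single-objective turn-based stochastic game. The game may depend in any way on the MDP and on $k-1$ of the reward functions. The last reward function must enter the rewards of the game through sums of nondecreasing functions. Some restriction is needed, since otherwise the reduction could solve the linear program itself. Fix $\eta>0$.

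1. To approximate within $\varepsilon$ the largest value realizable in all objectives at once, a reduction needs size $2^{\lambda^{1-\eta}}$, where $\lambda=\min(k,\varepsilon^{-2})$ (Theorem 4). The weighted factor method achieves the exponent $\lambda$ up to logarithmic factors (Theorem 2).
2. To approximate within a factor $\alpha$ the smallest simultaneous bound on $k$ costs, a reduction needs size $2^{k^{1-\eta}/\alpha}$ (Theorem 5). The weighted factor method achieves the exponent $O((k/\alpha)\log\alpha)$. Thus reductions of polynomial size cannot improve the trivial factor $k$ to $k^{1-\eta}$. The same lower bound holds for maximizing one reward under $k-1$ constraints.
3. The passage from MDPs to multi-objective linear programs cannot be reversed. There are polynomial-size programs with $m$ objectives whose Pareto curve no MDP of size below $2^{m^{c}}$ approximates within a factor $m^{c}$, for a constant $c>0$ (Theorem 6).
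4. These bounds come from a lower bound for every system of monotone real equations with a unique solution (Theorem 3). It assumes no continuity, rate of contraction or bound on precision.

The hard MDPs have one state and polynomially many actions, so they are irreducible and the linear program of [7] solves them. On one state, the problem in item 1 is to find the value of a matrix game. Hence a single simultaneous move cannot be simulated monotonically by a small turn-based stochastic game.

The closest earlier results concern acyclic computation. Following Razborov [22], Cavalar et al. [5] proved an exponential lower bound for monotone Boolean circuits for bipartite matching, and Rao [21] raised it to $2^{\Omega(\sqrt k)}$ on $k$ vertices. Bipartite matching is a realizability problem with $O(k)$ objectives. Our exponent is nearly optimal in $k$, but we use more input bits, so we claim no record in terms of input length. Oliveira and Pudlák [16] compare monotone circuits with linear programs. Jukna and Seiwert [13] prove approximation limits for acyclic $(\max,+)$ and $(\min,+)$ recursions. Hertrich and Loho [11] bound monotone networks from below by the size of linear programs, which cannot help when the program is small. For MDPs, Skalse and Abate [25] show that most multi-objective tasks have no equivalent scalar reward on the *same* state space. We allow the state space to change.

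Circuit lower bounds do not transfer to games by unrolling, because the number of iterations is not bounded in terms of the number of states. We use the approximation method of Razborov [22] and Alon and Boppana [1]. It was extended to real gates by Pudlák [18] (see also [10]) and related to Boolean circuits with loops in [15]. Our first new ingredient is to take a *fixed point of the approximated system*, so that each equation contributes its error only once. The second is a sunflower lemma for vertex covers of hypergraphs. Robust sunflowers come from [23, 6], and the choice of the core is the usual one from [3]. The signed sum in our proof is in the spirit of the Fourier arguments of [24, 9], and its moments are bounded with Hoeffding's block decomposition [12].

## 2 MDPs, Stochastic Games and Reductions

We write $[k]=\{1,\dots,k\}$, and $\mathcal D(U)$ for the probability distributions on a finite set $U$.

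**MDPs and strategies.** An MDP $G=(S,A,p)$ has finite sets $S$ of states and $A$ of actions, a transition function $p:S\times A\to\mathcal D(S)$, and a fixed initial state. Its size is $|G|=|S||A|$. A strategy is a function $\sigma:S^+\to\mathcal D(A)$. It is *pure memoryless* if it always plays the same action in the same state. Let $S_t$ and $A_t$ be the state and action at step $t$.

**Rewards and objectives.** For $r:S\times A\to\mathbb R$ put
$$\mathit{Val}^\sigma_{\inf}(r)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\sigma[r(S_t,A_t)],$$
and define $\mathit{Val}^\sigma_{\sup}(r)$ with $\limsup$. Let $\mathit{val}_G(r)=\sup_\sigma \mathit{Val}^\sigma_{\inf}(r)$. For $\boldsymbol r=(r_1,\dots,r_k)$ we consider three quantities:
$$\begin{aligned}
\mathrm{Opt}(G,\boldsymbol r)&=\sup_\sigma\min_j \mathit{Val}^\sigma_{\inf}(r_j),\\
\mathrm{Cost}(G,\boldsymbol r)&=\inf_\sigma\max_j \mathit{Val}^\sigma_{\sup}(r_j)=-\mathrm{Opt}(G,-\boldsymbol r),\\
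\mathrm{Con}_\theta(G,\boldsymbol r)&=\sup\{\mathit{Val}^\sigma_{\inf}(r_k):\ \mathit{Val}^\sigma_{\sup}(r_j)\le\theta\text{ for all }j<k\}.
\end{aligned}$$
The first is the quantitative form of realizability: after subtracting a target value from each $r_j$, one asks whether $\mathrm{Opt}\ge0$. The second treats the $r_j$ as costs, and the third is the constrained optimum.

**Games.** A *game* $H$ has finitely many states, one of them initial, each owned by Max or Min. Each state has a finite nonempty set of moves, and each move $\mu$ has a distribution $p_\mu$ over states. The size $|H|$ is the total number of moves. An MDP is a game in which Max owns every state. Given rewards $\rho_\mu$ on the moves, $\mathit{val}_H(\rho)$ is the long-run average value at the initial state. For $0<\beta<1$, the *discounted equations* are
$$z_u=\operatorname*{opt}_{\mu\text{ at }u}\Big[(1-\beta)\rho_\mu+\beta\sum_{u'}p_\mu(u')z_{u'}\Big],\tag{1}$$
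where opt is max or min according to the owner of $u$.

**Reductions.** Fix $G$ and $r_1,\dots,r_{k-1}$ with values in $[0,1]$. A *reduction* is a game $H$ together with nondecreasing functions $\psi_{\mu,s,a}:[0,1]\to\mathbb R$. On input $r_k:S\times A\to[0,1]$, the move $\mu$ gets the reward
$$\rho_\mu=\sum_{s,a}\psi_{\mu,s,a}(r_k(s,a)),$$
and we put $H(r_k)=\mathit{val}_H(\rho)$. Let $Q$ be one of the three quantities above. The reduction has *error* $\varepsilon$ for $Q$ if $|H(r_k)-Q|\le\varepsilon$ for every input. It has *factor* $\alpha$ for $Q$ if $Q/\alpha\le H(r_k)\le Q$ for every input. Neither $H$ nor the $\psi_{\mu,s,a}$ need be computable.

*Example 1.* Let $\mathcal W$ be a finite set of nonnegative weight vectors. In the *weighted factor game*, one player chooses $w\in\mathcal W$, and the other then controls $G$ with the reward $w\cdot\boldsymbol r=\sum_jw_jr_j$. This is a reduction of size $|\mathcal W|(|G|+1)$. ∎

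*Example 2.* Take the product of $G$ with a finite monitor that keeps budgets for $r_1,\dots,r_{k-1}$, possibly with random rounding, and blocks some actions. Let the product inherit the reward $r_k$. This is a reduction, however the monitor is designed. ∎

We use the following classical facts.

**Theorem 1 ([8, 14, 19, 26]).**

1. *In an MDP, $\mathit{val}_G(r)$ is attained by a pure memoryless strategy. Under every such strategy the averages defining $\mathit{Val}_{\inf}^\sigma$ converge.*
2. *The equations (1) have a unique solution. Its entries lie between the smallest and largest reward, and its entry at the initial state tends to $\mathit{val}_H(\rho)$ as $\beta\to1$.*
3. *A nondecreasing map $\Phi$ of a complete lattice to itself has a least and a greatest fixed point. The least lies below every $z$ with $\Phi(z)\le z$, and the greatest lies above every $z$ with $\Phi(z)\ge z$.*

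We also use Hoeffding's inequality [12]: the mean of $K$ independent variables in $[0,1]$ deviates from its expectation by more than $\varepsilon$ with probability at most $2\exp(-2K\varepsilon^2)$.

## 3 Weighted Factors Give Reductions of Exponential Size

This section gives the upper bounds against which the lower bounds should be read. The arguments are standard, and the sampling argument is that of Althöfer [2].

**Lemma 1.** *For all $G$ and all real-valued $\boldsymbol r$ we have $\mathrm{Opt}(G,\boldsymbol r)=\min_{w\in\mathcal D([k])}\mathit{val}_G(w\cdot\boldsymbol r)$, and some strategy attains this value.*

*Proof.* For all $\sigma$ and $w$,
$$\min_j\mathit{Val}^\sigma_{\inf}(r_j)\le\sum_jw_j\mathit{Val}^\sigma_{\inf}(r_j)\le \mathit{val}_G(w\cdot\boldsymbol r).$$
For the converse, consider the matrix with entries $\mathit{Val}^\pi_{\inf}(r_j)$, where $\pi$ is pure memoryless and $j\in[k]$. By Theorem 1(1), its value as a matrix game is $v=\min_w\mathit{val}_G(w\cdot\boldsymbol r)$. The minimax theorem gives a random choice of $\pi$ that earns at least $v$ in every objective. Let $\sigma$ play, in state $s$ at step $t$, the conditional law of $A_t$ given $S_t=s$ under this random choice. By induction on $t$, it induces the same law of $(S_t,A_t)$, and hence the same values. ∎

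**Theorem 2.** *For every $G$ and $r_1,\dots,r_{k-1}$ the following hold.*

1. *For $0<\varepsilon\le1$ there is a reduction with error $\varepsilon$ for $\mathrm{Opt}$ of size at most*
$$(|G|+1)\cdot\min\big\{(9/\varepsilon)^k,\ k^{\lceil\varepsilon^{-2}\ln(2|G|)\rceil}\big\}.$$
2. *For $2\le\alpha\le k$ there is a reduction with factor $\alpha$ for $\mathrm{Cost}$ of size at most $(|G|+1)(3\alpha)^{3k/\alpha}$.*

*Proof.* We use weighted factor games and the bound $\binom Nj\le(3N/j)^j$.

1. Let Min choose from the set $\mathcal W$ of distributions on $[k]$ whose entries are multiples of $1/K$. By Lemma 1 it suffices that every $w\in\mathcal D([k])$ has some $w'\in\mathcal W$ with $\|w\cdot\boldsymbol r-w'\cdot\boldsymbol r\|_\infty\le\varepsilon$. For $K=\lceil k/\varepsilon\rceil$, rounding gives such a $w'$, and $|\mathcal W|\le\binom{K+k}{k}\le(9/\varepsilon)^k$. For $K=\lceil\varepsilon^{-2}\ln(2|G|)\rceil$, take the empirical distribution of $K$ samples from $w$. It fails with probability at most $2|G|\exp(-2K\varepsilon^2)<1$, and $|\mathcal W|\le k^K$.

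2. Let $K=\lceil k/(\alpha-1)\rceil\le3k/\alpha$. Let Max choose from the vectors with entries $(g_j+1)/(K+k)$, where the $g_j$ are nonnegative integers with sum at most $K$. There are $\binom{K+k}{K}\le(3\alpha)^K$ such vectors. Each has total weight at most 1, so the value of the game is at most $\mathrm{Cost}$. For $w\in\mathcal D([k])$, the choice $g_j=\lfloor Kw_j\rfloor$ gives a vector that dominates $Kw/(K+k)\ge w/\alpha$. By Lemma 1 applied to $-\boldsymbol r$, the value is at least $\mathrm{Cost}/\alpha$. ∎

## 4 A Lower Bound for Bellman Systems

We keep only two properties of the equations (1): they are monotone and their solution is unique.

**Bellman systems.** Let $E$ be a finite set. A *Bellman system* of size $M$ with input $X\subseteq E$ consists of a compact interval $J$ and equations
$$z_i=\varphi_i(u_i,u_i'),\qquad i\in[M],$$
in unknowns $z_1,\dots,z_M\in J$. Each argument $u_i,u_i'$ is an unknown or an input bit $\mathbf 1[e\in X]$. Each $\varphi_i$ takes values in $J$ and is nondecreasing in both arguments. We require that for every $X$ there is exactly one solution $z(X)$. The *output* is $z_1(X)$.

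The next example shows that no superlinear lower bound would hold if we asked only for the least solution.

*Example 3.* Every monotone property of $X$ has the form "$X$ meets each of $K_0,\dots,K_{R-1}$". Let $J=[0,R]$. For $e\in E$, let $\varphi_e(z,y)=\lfloor z\rfloor+1$ if $y=1$, $z<R$ and $e\in K_{\lfloor z\rfloor}$. Otherwise let $\varphi_e(z,y)=z$. These functions are nondecreasing. Arrange $E$ in a cycle and take the equations $z_e=\varphi_e(z_{e^-},\mathbf 1[e\in X])$, where $e^-$ precedes $e$.

In any solution all unknowns are equal. Their least possible value is the first index $i$ with $K_i\cap X=\emptyset$, or $R$ if there is none. Thus the least solution of $|E|$ equations decides the property. ∎

**Balanced and covered sets.** Fix an integer $d\ge2$, a power of two $n\ge16d$, and an integer $b$ with $1\le b\le n/(4d)$. Put
$$V=\{0,1\}^{\log_2n},\qquad E=V^d,\qquad \tau=\frac{b\,n^{-12/d}}{8},\qquad \ell=\Big\lfloor\frac{\tau}{2(d+2)}\Big\rfloor .$$
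The *characters* of $V$ are the $n$ functions $\chi(v)=(-1)^{\langle\xi,v\rangle}$ with $\xi\in V$. For $x\in\mathcal D(E)$, let $x_c$ be its marginal on coordinate $c\in[d]$, and let
$$\mathrm{bias}(x)=\max_{c\in[d],\ \chi\not\equiv1}\Big|\sum_{v}x_c(v)\chi(v)\Big|.$$
A set $X\subseteq E$ is *balanced* if it supports a distribution of bias at most $1/n$. A set $Y\subseteq E$ is *covered* if there are $U_1,\dots,U_d\subseteq V$, each of size at most $b$, such that every $e\in Y$ has $e_c\in U_c$ for some $c$.

**Two random inputs.** Let $\mathbf X$ be the set formed by $n^3$ independent uniform samples from $E$. Let $W:[d]\times[b]\to V$ be a uniformly random function, and put
$$Y_W=\{e\in E:\ e_c=W(c,u)\text{ for some }c\in[d],\ u\in[b]\}.$$
The set $Y_W$ is always covered.

**Lemma 2.** *Let $x\in\mathcal D(E)$ and $c\in[d]$.*

1. *If $\mathrm{bias}(x)\le1/n$, then $x_c(v)\le2/n$ for all $v\in V$.*
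2. *If $U\subseteq V$ and $|U|\le b$, then $x_c(U)\le b/n+\sqrt b\cdot\mathrm{bias}(x)$.*
3. *$\mathbf X$ is balanced with probability at least $3/4$, and $\Pr[T\subseteq\mathbf X]\le n^{(3-d)|T|}$ for all $T\subseteq E$.*

*Proof.* Fourier inversion gives $x_c(v)\le\frac1n(1+(n-1)\,\mathrm{bias}(x))$, which proves part 1.

For part 2, write $\mathbf 1_U=\sum_\chi\gamma_\chi\chi$. The constant character has coefficient $|U|/n$, and Parseval's identity gives $\sum\gamma_\chi^2=|U|/n$. Hence $\sum|\gamma_\chi|\le\sqrt{|U|}$. Now take expectations under $x_c$.

For part 3, Hoeffding's inequality shows that the empirical distribution of the samples has bias above $1/n$ with probability at most $2dn\exp(-n/2)\le1/4$. The last claim is a union bound over the assignments of distinct samples to the elements of $T$. ∎

### 4.1 Sunflowers

In this subsection and in Lemma 5 we assume $\ell\ge1$. Note that $2(d+2)\ell\le\tau\le b\le n/4$.

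**Sunflowers.** Let $\mathcal T$ be the family of subsets of $E$ of size at most $2\ell$, and put $\delta=4^\ell n^{-\tau}$. A *sunflower* is a pair $(C,\mathcal F)$ such that $\mathcal F\subseteq\mathcal T$ is nonempty, $C$ is a proper subset of every $T\in\mathcal F$, and
$$\Pr_W[\,T\setminus C\subseteq Y_W\text{ for some }T\in\mathcal F\,]\ge1-\delta .$$
We say that the sunflower *succeeds* for $W$ when this event occurs.

We need a moment bound. For $\omega\in V^B$, define a linear functional on functions $g:V\to\mathbb R$ by
$$\Delta_\omega g=\frac1n\sum_{v\in V}g(v)-\frac1B\sum_{u=1}^Bg(\omega_u).$$
Norms of functions on $V^D$ refer to the uniform probability measure.

**Lemma 3.** *Let $q\ge2$, and let $\omega^1,\dots,\omega^D$ be independent and uniform in $V^B$. For every $g:V^D\to\mathbb R$,*
$$\|(\Delta_{\omega^1}\otimes\dots\otimes\Delta_{\omega^D})g\|_q\le(4q/B)^{D/2}\|g\|_q .$$

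*Proof.* First let $D=1$, and let $\zeta_u$ be independent uniform signs. Khintchine's inequality states that $\|\sum\zeta_uy_u\|_q\le\sqrt q\,(\sum y_u^2)^{1/2}$ for real $y_u$. Symmetrization, this inequality, and the triangle inequality in $L_{q/2}$ give
$$\|\Delta_\omega g\|_q\le\frac2B\Big\|\sum_u\zeta_ug(\omega_u)\Big\|_q\le\frac{2\sqrt q}B\Big\|\sum_ug(\omega_u)^2\Big\|_{q/2}^{1/2}\le2\sqrt{q/B}\,\|g\|_q .$$
For general $D$, apply the $q$-th power of this bound to one coordinate at a time, with the other coordinates and samples fixed, and then average over them. ∎

**Lemma 4.** *Let $\kappa=n^{d-4}$ and $1\le j\le2\ell$. If $\mathcal F$ is a family of more than $\kappa^j$ subsets of $E$, each of size $j$, then there is a sunflower $(C,\mathcal F')$ with $\mathcal F'\subseteq\mathcal F$.*

*Proof.* We proceed in three steps.

*1. The core.* Write $\mathcal F_C=\{T\in\mathcal F:C\subseteq T\}$. Choose $C$ maximal under inclusion subject to $|\mathcal F_C|\ge\kappa^{-|C|}|\mathcal F|$; the empty set satisfies this condition. Then $\mathcal F_C$ is nonempty. Also $|C|<j$, since $|C|=j$ would give $1\ge\kappa^{-j}|\mathcal F|>1$. By maximality,
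$$|\mathcal F_{C\cup C'}|\le\kappa^{-|C'|}|\mathcal F_C|\qquad\text{for all }C'\text{ disjoint from }C.\tag{2}$$
We show that $(C,\mathcal F_C)$ is a sunflower.

Let $h=j-|C|$. Choose $T\in\mathcal F_C$ uniformly, and list $T\setminus C$ in uniformly random order as $e^1,\dots,e^h$. For $I\subseteq[h]$, let $g_I$ be the density of $(e^i)_{i\in I}$ with respect to the uniform measure on $E^I=V^{d|I|}$. By (2),
$$0\le g_I\le n^{d|I|}\kappa^{-|I|}=n^{4|I|}.\tag{3}$$

*2. A signed sum.* Let $\pi_1,\dots,\pi_d:[h]\to[b]$ be uniformly random injections, independent of each other and of everything else. Put
$$P_i=\prod_{c=1}^d\Big(1-n\cdot\mathbf 1\big[e^i_c=W(c,\pi_c(i))\big]\Big),\qquad Z(W)=\mathbb E\Big[\prod_{i=1}^h(1-P_i)\ \Big|\ W\Big].$$
If $e^i\notin Y_W$, then $P_i=1$. Therefore $Z(W)\ne0$ implies that $T\setminus C\subseteq Y_W$ for some $T\in\mathcal F_C$. Expanding the product gives
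$$Z=1+\sum_{\emptyset\ne I\subseteq[h]}(-1)^{|I|}Z_I,\qquad Z_I(W)=\mathbb E\Big[\prod_{i\in I}P_i\ \Big|\ W\Big].$$

*3. The terms $Z_I$ are small.* Fix a nonempty $I$. Let $q=\tau/|I|\ge2$ and $B=\lfloor b/|I|\rfloor\ge b/(2|I|)$.

The restrictions of the $\pi_c$ to $I$ can be generated as follows. Independently for each $c$, choose a uniformly random sequence $(Q_{c,i})_{i\in I}$ of disjoint $B$-element subsets of $[b]$. Then choose each $\pi_c(i)$ independently and uniformly in $Q_{c,i}$.

For fixed blocks, the $d|I|$ tuples $\omega^{c,i}=(W(c,u))_{u\in Q_{c,i}}$ are independent and uniform in $V^B$. For a function $g$ of one variable we have
$$\frac1n\sum_{v\in V}g(v)\cdot\frac1B\sum_{u\in Q_{c,i}}\big(1-n\cdot\mathbf 1[v=W(c,u)]\big)=\Delta_{\omega^{c,i}}g.$$
So the expectation of $\prod_{i\in I}P_i$, given $W$ and the blocks, is $(\bigotimes_{c,i}\Delta_{\omega^{c,i}})g_I$. The variable $Z_I$ is the average of these expressions over the blocks. The triangle inequality, Lemma 3 and (3) yield
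$$\|Z_I\|_q\le(4q/B)^{d|I|/2}n^{4|I|}\le(8\tau/b)^{d|I|/2}n^{4|I|}=n^{-2|I|}.$$
By Markov's inequality, $\Pr[\,|Z_I|>n^{-|I|}\,]\le n^{-|I|q}=n^{-\tau}$.

There are at most $4^\ell$ sets $I$. Hence, with probability at least $1-\delta$,
$$|Z-1|\le(1+1/n)^h-1\le\exp(1/4)-1<1,$$
and then $Z\ne0$. ∎

### 4.2 Approximating a system with cycles

**Closure.** For $g:\mathcal T\to J$ and $X\subseteq E$, let $g[X]$ be the maximum of $g(T)$ over the sets $T\subseteq X$ in the domain of $g$. We use the same notation for functions defined only on sets of size at most $\ell$.

Define $g^*:\mathcal T\to J$ by downward induction on $|C|$. The value $g^*(C)$ is the largest of $g(C)$ and the numbers
$$\min_{T\in\mathcal F}g^*(T),\qquad\text{where }(C,\mathcal F)\text{ is a sunflower}.$$
This is well defined because the members of $\mathcal F$ are larger than $C$. Clearly $g^*\ge g$, and induction shows that $g\mapsto g^*$ is nondecreasing.

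A set $T\in\mathcal T$ is *critical* for $g^*$ if $g^*(T)>g^*(C)$ for all $C\subsetneq T$. The maximum $g^*[X]$ is always attained at a critical subset of $X$: take a maximizer that is minimal under inclusion.

**Lemma 5.** *For every $g:\mathcal T\to J$ the following hold.*

1. *For $1\le j\le2\ell$, the set $\mathbf X$ contains a critical set of $g^*$ of size $j$ with probability at most $n^{-j}$.*
2. *$\Pr_W[\,g^*[Y_W]>g[Y_W]\,]\le n^{-2\ell}$.*

*Proof.*

1. Suppose there were more than $\kappa^j$ critical sets of size $j$. Lemma 4 would give a sunflower $(C,\mathcal F)$ whose members are all critical. Then $g^*(C)\ge g^*(T)$ for some $T\in\mathcal F$, a contradiction. By Lemma 2(3), the probability is therefore at most $(\kappa n^{3-d})^j=n^{-j}$.

2. For every $C$ with $g^*(C)>g(C)$, fix one sunflower that attains $g^*(C)$. All the chosen sunflowers succeed, except with probability at most
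$$|\mathcal T|\,\delta\le(2n^d)^{2\ell}4^\ell n^{-\tau}\le n^{2(d+1)\ell-\tau}\le n^{-2\ell}.$$
Suppose they all succeed. Among the subsets of $Y_W$ that attain $g^*[Y_W]$, choose $C$ of largest size. If $g^*(C)>g(C)$, its sunflower provides a set $T$ with $C\subsetneq T\subseteq Y_W$ and $g^*(T)\ge g^*(C)$. This contradicts the choice of $C$. Hence $g^*[Y_W]=g(C)\le g[Y_W]$. ∎

**Theorem 3.** *For every Bellman system over $E$ of size $M<n^\ell$, there are a balanced set $X$ and a covered set $Y$ with $z_1(X)\le z_1(Y)$.*

*Proof.* Since $M\ge1$, we have $\ell\ge1$. Write the system as $z=\Phi_X(z)$. The map $\Phi_X:J^M\to J^M$ is nondecreasing in $z$ and in $X$.

*1. A fixed point among approximators.* Let $\mathcal L$ be the set of tuples $f=(f_1,\dots,f_M)$ of functions from the subsets of $E$ of size at most $\ell$ to $J$. It is a complete lattice under the pointwise order. Write $f[X]=(f_1[X],\dots,f_M[X])$. Given $f$, define $g_i:\mathcal T\to J$ by
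$$g_i(T)=\Phi_T(f[T])_i.$$
Map $f$ to the tuple of restrictions of $g_1^*,\dots,g_M^*$ to sets of size at most $\ell$. This is a nondecreasing map of $\mathcal L$ to itself. By Theorem 1(3) it has a fixed point. From now on $f$ is such a fixed point, so $f_i$ is the restriction of $g_i^*$.

For every $X\subseteq E$ we have
$$g_i[X]=\Phi_X(f[X])_i.\tag{4}$$
Indeed, "$\le$" follows from monotonicity. For "$\ge$", each of the two arguments of $\varphi_i$ is some $f_j[X]$ or an input bit. It therefore takes the same value on a subset of $X$ of size at most $\ell$. The union $T$ of these two subsets lies in $\mathcal T$ and satisfies $g_i(T)=\Phi_X(f[X])_i$.

*2. The balanced input.* Consider three events:

- $\mathbf X$ is not balanced;
- $\mathbf X$ contains a critical set of size greater than $\ell$ for some $g_i^*$;
- $\mathbf X$ contains a nonempty critical set for $g_1^*$.

By Lemmas 2(3) and 5(1), their probabilities add up to at most
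$$\frac14+\frac{Mn^{-\ell}}{n-1}+\frac1{n-1}<1.$$
Choose $X$ for which none of them occurs. Since the second event fails, for all $i$ we have
$$f_i[X]=g_i^*[X]\ge g_i[X]=\Phi_X(f[X])_i,$$
using (4). The unique solution $z(X)$ is the least fixed point of $\Phi_X$, so $z(X)\le f[X]$. Since the third event fails, $f_1[X]=f_1(\emptyset)$.

*3. The covered input.* By Lemma 5(2) and $Mn^{-2\ell}<1$, some $Y=Y_W$ satisfies $g_i^*[Y]=g_i[Y]$ for all $i$. Then
$$f_i[Y]\le g_i^*[Y]=g_i[Y]=\Phi_Y(f[Y])_i.$$
The unique solution $z(Y)$ is the greatest fixed point of $\Phi_Y$, so $f[Y]\le z(Y)$.

Altogether, $z_1(X)\le f_1[X]=f_1(\emptyset)\le f_1[Y]\le z_1(Y)$. ∎

## 5 Lower Bounds for Multiple Objectives

We first pass from Bellman systems to long-run average games by letting the discount factor tend to 1. This costs nothing, because Theorem 3 does not depend on a rate of contraction. The parameters $d,n,b,\ell$ are as in Section 4.

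**Lemma 6.** *Let $H$ be a game with rewards $\rho_\mu(X)=\gamma_\mu+\sum_{e\in X}\gamma_{\mu,e}$ for $X\subseteq E$, where all $\gamma_{\mu,e}\ge0$. Suppose that $\mathit{val}_H(\rho(X))>\mathit{val}_H(\rho(Y))$ for all balanced $X$ and covered $Y$. Then*
$$|H|\ge n^{\ell/2}-n^d-1.$$
*The same bound holds if all $\gamma_{\mu,e}\le0$ and the inequality between the values is reversed.*

*Proof.* The second claim follows from the first by exchanging the players and negating the rewards.

There are finitely many pairs $(X,Y)$. By Theorem 1(2), some $\beta<1$ preserves all the strict inequalities for the discounted values at the initial state. Choose $R>0$ with $R\ge|\gamma_\mu|+\sum_e\gamma_{\mu,e}$ for all $\mu$, and let $J=[-R,R]$.

We write (1) as a Bellman system. Each bracket in (1) is a constant plus at most $n^d+|H|$ nonnegative multiples of input bits and state unknowns. Add these terms one at a time, with an auxiliary unknown for each partial sum. Compute the maximum or minimum at each state two arguments at a time. Truncate all right-hand sides to $J$. This gives at most $|H|(|H|+n^d+1)$ monotone equations.

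Any values in $J$ for the state unknowns determine the auxiliary unknowns, and by the choice of $R$ no truncation takes place. So the solutions correspond to the solutions of (1) in $J$, of which there is exactly one. Theorem 3 gives $(|H|+n^d+1)^2\ge n^\ell$. ∎

### 5.1 Realizability

**Theorem 4.** *Let $0<\eta<1$, and let $\lambda=\min(k,\varepsilon^{-2})$ be sufficiently large in terms of $\eta$. There is a one-state MDP with $\lambda^{O(1/\eta)}$ actions and $\{0,1\}$-valued reward functions $r_1,\dots,r_{k-1}$ for which every reduction with error $\varepsilon$ for $\mathrm{Opt}$ has size at least $2^{\lambda^{1-\eta}}$.*

*Proof.* Let $d=\lceil24/\eta\rceil$, let $n$ be the largest power of two with $n\le\lambda/(512d)$, and let $b=\lfloor n/(4d)\rfloor$. For large $\lambda$ these parameters meet the conditions of Section 4, and $\ell=\Omega_\eta(\lambda^{1-\eta/2})$.

The action set is $E$. The fixed reward functions are the $2d(n-1)\le k-1$ functions
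$$e\mapsto\frac{1\pm\chi(e_c)}2,\qquad c\in[d],\ \chi\not\equiv1,$$
repeated as needed to make $k-1$. For $X\subseteq E$, take the input $r_k=\frac12\mathbf 1_X$. Lemma 1 and the minimax theorem give
$$\mathrm{Opt}=\frac12\max_{x\in\mathcal D(E)}\min\{x(X),\,1-\mathrm{bias}(x)\}.$$
If $X$ is balanced, then $\mathrm{Opt}\ge\frac12-\frac1{2n}$.

Suppose $X$ is covered by $U_1,\dots,U_d$. If $x(X)>1/2$, then $x_c(U_c)>1/(2d)$ for some $c$. By Lemma 2(2) and $b/n\le1/(4d)$, we get $\mathrm{bias}(x)\ge1/(4d\sqrt b)$. Hence $\mathrm{Opt}\le\frac12-\frac1{8d\sqrt b}$.

Since $64d^2b\le16dn\le n^2$, the two bounds differ by at least $1/(16d\sqrt b)$. This exceeds $2\varepsilon$, because
$$(32d\varepsilon)^2b\le256\,dn\,\varepsilon^2\le\tfrac12.$$
A reduction with error $\varepsilon$ therefore has a strictly larger value on every balanced set than on every covered set. On these inputs its rewards have the form required by Lemma 6, as the functions $\psi$ are nondecreasing. Thus $|H|\ge n^{\ell/2}-n^d-1\ge2^{\lambda^{1-\eta}}$ for large $\lambda$. ∎

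### 5.2 Costs and constraints

**Theorem 5.** *Let $0<\eta<1$, and let $k$ be sufficiently large in terms of $\eta$. There are a one-state MDP with $k^{O(1/\eta)}$ actions, $\{0,1\}$-valued functions $r_1,\dots,r_{k-1}$, and $\theta>0$ with the following property. For $1\le\alpha\le k^{1-\eta}$, every reduction with factor $\alpha$ for $\mathrm{Cost}$, or for $\mathrm{Con}_\theta$, has size at least $2^{k^{1-\eta}/\alpha}$.*

*Proof.* Let $d=\lceil24/\eta\rceil$, let $n$ be the largest power of two with $dn\le k-1$, and let $\theta=1/n$. The actions are the elements of $E$ and one idle action. The fixed functions are
$$r_{c,v}(e)=\mathbf 1[e_c=v],\qquad c\in[d],\ v\in V,$$
extended by 0 on the idle action and repeated as needed. Given $\alpha$, put $b=\lfloor n/(8d\alpha)\rfloor$. For large $k$ the conditions of Section 4 hold, and $\ell=\Omega_\eta(k^{1-\eta/2}/\alpha)$.

If $X$ is balanced, playing a witnessing distribution at every step uses only actions of $X$. By Lemma 2(1), it gives every $r_{c,v}$ an average of at most $2/n$. If $X$ is covered, then on every action
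$$\mathbf 1_X\le\sum_{c\in[d]}\sum_{v\in U_c}r_{c,v}.\tag{5}$$

1. For $\mathrm{Cost}$, take $r_k=1-\mathbf 1_X$. A balanced set has $\mathrm{Cost}\le2/n$. For a covered set, (5) shows that a sum of at most $db+1$ of the costs is at least 1 at every step. Hence $\mathrm{Cost}\ge1/(2db)\ge4\alpha/n$. So $H(r_k)\le2/n$ on balanced sets and $H(r_k)\ge4/n$ on covered sets. The second form of Lemma 6 applies.

2. For $\mathrm{Con}_\theta$, take $r_k=\mathbf 1_X$. On a balanced set, idle with probability $1/2$ and otherwise play the witnessing distribution. This shows $\mathrm{Con}_\theta\ge1/2$. On a covered set, (5) gives $\mathrm{Con}_\theta\le db/n\le1/(8\alpha)$. So $H(r_k)\ge1/(2\alpha)$ on balanced sets and $H(r_k)\le1/(8\alpha)$ on covered sets. The first form of Lemma 6 applies.

In both cases $|H|\ge n^{\ell/2}-n^d-1\ge2^{k^{1-\eta}/\alpha}$ for large $k$. ∎

### 5.3 Pareto curves

The last result makes no reference to reductions. Let $H$ be an MDP with nonnegative reward functions $\rho_1,\dots,\rho_m$. The region under its Pareto curve is
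$$R(H)=\{v\in\mathbb R^m_{\ge0}:\ \text{some }\sigma\text{ has }\mathit{Val}^\sigma_{\inf}(\rho_i)\ge v_i\text{ for all }i\}.$$
Let $P$ be the corresponding region of a multi-objective linear program. We say that $H$ *approximates its Pareto curve within a factor $\alpha$* if $\alpha^{-1}P\subseteq R(H)\subseteq\alpha P$.

**Theorem 6.** *For infinitely many $m$ there is a multi-objective linear program with $m$ objectives, $m$ nonnegative variables, at most $m$ further constraints, and coefficients in $\{0,1\}$, with the following property. Every MDP that approximates its Pareto curve within a factor $m^{1/200}$ has size at least $2^{m^{1/200}}$.*

*Proof.* Let $d=48$, let $n$ be a large power of two, and put $m=|E|=n^{48}$ and $b=\lfloor\sqrt n/(4d)\rfloor$. Then $\ell=\Omega(n^{1/4})=\Omega(m^{1/192})$. The factor $\alpha=m^{1/200}$ satisfies $\alpha^2\le\sqrt n$.

The program has variables $y_e\ge0$ for $e\in E$, and each variable is an objective to be maximized. The constraints are
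$$\sum_{e:\,e_c=v}y_e\le1\qquad(c\in[d],\ v\in V).$$
Its region $P$ is its feasible set. Let $H$, with rewards $(\rho_e)_{e\in E}$, approximate it within a factor $\alpha$. Put $\rho(X)=\sum_{e\in X}\rho_e$.

If $X$ is balanced with witness $x$, then $\frac n2x\in P$ by Lemma 2(1). Hence $\frac n{2\alpha}x\in R(H)$, and $\mathit{val}_H(\rho(X))\ge n/(2\alpha)$.

If $Y$ is covered, take a pure memoryless strategy that is optimal for $\rho(Y)$. Its value vector $y$ lies in $\alpha P$. Its averages converge, so
$$\mathit{val}_H(\rho(Y))=\sum_{e\in Y}y_e\le\alpha db\le\frac n{4\alpha}.$$
Lemma 6 now gives the claim. ∎

**Concluding remarks.** Several long-run average objectives are easy for linear programming and exponentially hard for monotone systems of Bellman equations. Among monotone reductions to a single objective, the weighted factor method has a nearly optimal exponent. These are lower bounds on representations. They do not apply to algorithms that choose new weights from earlier answers, such as that of [20], since those choices need not be monotone in the rewards.

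Three questions remain open:

- (a) whether the loss of $\eta$ in the exponents can be removed;
- (b) whether size $(1/\varepsilon)^{\Omega(k)}$ is necessary for fixed $k$ and small $\varepsilon$, on MDPs of size polynomial in $1/\varepsilon$;
- (c) whether Theorem 6 remains true when the approximating MDP may have negative rewards.
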